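# Testing of Diameter Clustering: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Dar, Parnas and Ron showed that a random sample, whose size does not depend on the size of the input, can tell a set in $\mathbb{R}^d$ that splits into $k$ clusters of diameter at most $b$ from a set that is $\epsilon$-far from splitting into $k$ clusters of diameter at most $(1+\beta)b$. We give a short, self-contained proof of this theorem, for the same algorithm and the whole range of parameters. The proof follows one growing set of well-separated sample points and never considers the possible partitions of the sample. It shows that $15k(4/\beta)^d/\epsilon$ points suffice, which is below the original bound.

## 1 Introduction

Let $X$ be a set of $n$ points in $\mathbb{R}^d$. Call $X$ *$(k,b)$-clusterable* if it is a union of $k$ sets of Euclidean diameter at most $b$. Call it *$\epsilon$-far* from $(k,b')$-clusterable if deleting at most $\epsilon n$ of its points never leaves a $(k,b')$-clusterable set. A *diameter-clustering tester* must accept every $(k,b)$-clusterable set. It must reject, with probability at least $2/3$, every set that is $\epsilon$-far from $(k,(1+\beta)b)$-clusterable.

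The natural algorithm draws $m$ random points and accepts if they are $(k,b)$-clusterable. The main theorem of Alon, Dar, Parnas and Ron [2, Theorem 3] says that for all $k,d\ge1$ and $0<\epsilon,\beta\le1$, this algorithm is a tester for

$$m=\Theta\left(\frac{k^2\log k}{\epsilon}\cdot d\cdot\left(\frac2\beta\right)^{2d}\right).\tag{1}$$

(Logarithms in such bounds are read as being at least 1.)

**Our Results.** We prove the following.

1. The natural algorithm is a tester for every $m\ge 15k(4/\beta)^d/\epsilon$. Since $4/\beta\le(2/\beta)^2$, this implies (1) for all values of the parameters.
2. For $k=1$ it suffices that $m\ge15(2/\beta)^d/\epsilon$. This implies the separate one-cluster bound of [2, Theorem 2], which is larger by a factor of order $d^{3/2}\log(1/\beta)$.
3. If $X$ is $(k,b)$-clusterable, the sample of Item 1 yields, with probability at least $2/3$, a clustering of all but $\epsilon n$ points with diameter at most $(1+\beta)b$.

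**Techniques.** We scan the sample and keep a point if it is more than $\beta b/2$ away from all points kept before it. As long as the kept set is clusterable, two things hold. It is small, by a comparison of volumes. It also grows at the next step with probability more than $\epsilon$, by the triangle inequality. It is therefore unlikely to stay clusterable for long.

The point is that the rule for keeping a point does not refer to a clustering. In [2], progress is measured separately for each partition, by the volumes of intersections of balls. This requires a lemma in plane geometry, an estimate using cones, a tree of "influential partitions", and a union bound over that tree. Here a single set serves all partitions at once, and these steps disappear.

**Other Related Work.** The closest later work is that of Czumaj and Sohler [6]. They already obtained a sample size of the form $\tilde O\big(\frac k\epsilon\cdot O(1/\beta)^d\big)$, so the linear dependence on $k$ and the exponent $d$ are due to them. They also bound the number of separated points in a cluster by a volume argument. Their proof encodes the problem as an *abstract combinatorial program*, whose bases are small sets of points labeled by clusters. It then applies a general sampling theorem, proved by a union bound over bases. Our proof needs no labels, bases or general theorem.

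The individual ingredients below are familiar. Greedily chosen separated points go back at least to Gonzalez [8] and to Hochbaum and Shmoys [9]. They appear as "representatives" in the tester of [2, Section 3] for general metrics and $\beta=1$, and our proof can be read as that idea applied at a finer scale. Agarwal and Procopiuc [1] use a fine discretization for approximate clustering. Counting the sample points that fall far from all earlier ones is standard in the analysis of nearest-neighbor rules [10]. Our contribution is the observation that these ingredients alone prove the theorem.

The radius cost is also treated in [2], by a standard $\epsilon$-net argument (see also [4]). We do not revisit that result or the lower bounds of [2].

**Organization.** Section 2 fixes notation. The whole proof of the main theorem is in Section 3.1. Sections 3.2 and 3.3 adapt it to obtain Items 2 and 3.

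## 2 Preliminaries

Throughout, $k,d\ge1$ are integers, $b>0$, and $0<\epsilon,\beta\le1$. We write $\mathrm{dist}(x,y)=\|x-y\|$ for the Euclidean distance. The word *clusterable*, without parameters, means $(k,b)$-clusterable. Clusters may be empty, so every subset of a clusterable set is clusterable.

A set is *$t$-separated* if any two distinct points in it are at distance greater than $t$. A point $x$ is *$t$-covered* by a set $R$ if $\mathrm{dist}(x,r)\le t$ for some $r\in R$.

## 3 Testing of Diameter Clustering Under the $L_2$ Metric

### 3.1 General $k$

The following is Algorithm 3 of [2], with the sample size left as a parameter.

**Algorithm 1** ($L_2$ metric, diameter cost, sample size $m$)

1. Draw $x_1,\dots,x_m$ from $X$, independently and uniformly.
2. Accept if and only if $\{x_1,\dots,x_m\}$ is $(k,b)$-clusterable.

**Theorem 1** *If $m\ge\frac{15k}{\epsilon}\left(\frac4\beta\right)^d$, then Algorithm 1 is a diameter-clustering tester.*

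We need one packing estimate.

**Lemma 1** *Let $0<t\le b$. A finite $t$-separated set $S\subset\mathbb{R}^d$ of diameter at most $b$ has at most $4(2b/t)^d$ points.*

**Proof:** We may assume that $S$ is nonempty and has its centroid at the origin. For independent uniform $x,y\in S$ we then have $2\,\mathbb{E}\|x\|^2=\mathbb{E}\|x-y\|^2\le b^2$.

Let $u$ be an independent uniform point in the ball of radius $t/2$ about the origin. The balls of radius $t/2$ about the points of $S$ are disjoint, so $x+u$ is uniform in their union $W$. Moreover,

$$\mathbb{E}\|x+u\|^2=\mathbb{E}\|x\|^2+\mathbb{E}\|u\|^2\le\frac{b^2}2+\frac{t^2}4\le\frac34b^2 .$$

By Markov's inequality, at least a quarter of the volume of $W$ lies in the ball of radius $b$ about the origin. Hence $\frac14|S|(t/2)^d\le b^d$. ∎

**Proof of Theorem 1:** A clusterable $X$ is always accepted. So let $X$ be $\epsilon$-far from $(k,(1+\beta)b)$-clusterable, and put $t=\beta b/2$ and $K=4k(4/\beta)^d$. Define $R_0=\emptyset$ and

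$$R_i=\begin{cases}R_{i-1}&\text{if $x_i$ is $t$-covered by $R_{i-1}$,}\\ R_{i-1}\cup\{x_i\}&\text{otherwise.}\end{cases}\tag{2}$$

Whenever $R_i$ is clusterable, it has the following two properties.

(a) *$|R_i|\le K$.* Indeed, $R_i$ is $t$-separated by construction, so Lemma 1 applies to each of its $k$ clusters.

(b) *More than $\epsilon n$ points of $X$ would enlarge $R_i$ if drawn next.* To see this, take any $(k,b)$-clustering of $R_i$, and put each $t$-covered point of $X$ in the cluster of a point that covers it. Two points put in the same cluster are at distance at most $t+b+t=(1+\beta)b$. The covered points are thus $(k,(1+\beta)b)$-clusterable, so more than $\epsilon n$ points of $X$ are not covered.

Let $Z$ be the number of steps $i\in\{1,\dots,m\}$ at which $R_{i-1}$ is clusterable and $R_i\ne R_{i-1}$. The sizes $|R_{i-1}|$ at these steps are distinct, so (a) gives $Z\le K+1$. By (b), given that $R_{i-1}$ is clusterable, step $i$ is counted with probability at least $\epsilon$. Finally, if the algorithm accepts, then every $R_{i-1}$ is clusterable, being a subset of the sample. Therefore

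$$K+1\;\ge\;\mathbb{E}[Z]\;\ge\;\epsilon\sum_{i=1}^m\Pr[R_{i-1}\text{ is clusterable}]\;\ge\;\epsilon m\cdot\Pr[\text{accept}].\tag{3}$$

Since $\epsilon m\ge\frac{15}4K\ge3(K+1)$, the algorithm accepts with probability at most $1/3$. ∎

This completes the proof of the main theorem. The next two remarks are not needed for it.

**Remark (a smaller sample).** The Euclidean structure enters only through Lemma 1, and any other packing bound may replace it. For example, the isodiametric inequality states that a compact set of diameter $D$ in $\mathbb{R}^d$ has volume at most that of a ball of radius $D/2$ (see [5] for the statement and a similar use). The set $W$ has diameter at most $b+t$, so $|S|\le(1+b/t)^d$. We may then take $K=k(1+2/\beta)^d$ in (3), and $m\ge4k(1+2/\beta)^d/\epsilon$ suffices.

**Remark (running time).** Inequality (3) also holds for the algorithm that accepts if and only if $R_m$ is clusterable. By (a), that algorithm may reject as soon as $|R_i|>K$. With unit-cost distance computations and exhaustive search over the partitions of $R_m$, it runs in time $O(mK+k^KK^2)$.

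### 3.2 The case $k=1$

For a single cluster we can double the scale $t$.

**Theorem 2** *If $k=1$ and $m\ge\frac{15}{\epsilon}\left(\frac2\beta\right)^d$, then Algorithm 1 is a diameter-clustering tester.*

**Proof:** Again we need only consider a set $X$ that is $\epsilon$-far from $(1,(1+\beta)b)$-clusterable. Put $t=\beta b$ and $K=4(2/\beta)^d$. Say that a point *fits* $R$ if it is within distance $t$ of some point of $R$ and within distance $b$ of every point of $R$. Starting from $R_0=\emptyset$, form $R_i$ by adding $x_i$ to $R_{i-1}$ exactly when it does not fit $R_{i-1}$.

Suppose that $R_i$ is clusterable, that is, has diameter at most $b$. Then each of its points was added because it was not $t$-covered by the earlier ones. So $R_i$ is $t$-separated, and Lemma 1 gives property (a).

If $x$ and $y$ both fit $R_i$, choose $r\in R_i$ with $\mathrm{dist}(x,r)\le t$. Then

$$\mathrm{dist}(x,y)\le\mathrm{dist}(x,r)+\mathrm{dist}(r,y)\le(1+\beta)b .$$

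Hence more than $\epsilon n$ points of $X$ do not fit $R_i$. None of them lies in $R_i$, so property (b) holds too. Inequality (3) follows from (a) and (b) as before, and again $\epsilon m\ge\frac{15}4K\ge3(K+1)$. ∎

### 3.3 Finding an Approximately Good Clustering

As in [2], an *$\epsilon$-good $(k,b')$-clustering* of $X$ divides all but at most $\epsilon n$ of its points into $k$ sets of diameter at most $b'$.

**Algorithm 2** (approximately good clustering, diameter cost)

1. Draw $m\ge15k(4/\beta)^d/\epsilon$ independent uniform points from $X$, and compute $R_m$ by rule (2) with $t=\beta b/2$.
2. Find any $(k,b)$-clustering of $R_m$.
3. Given $x\in X$, report the cluster of the earliest point of $R_m$ within distance $t$ of $x$. If there is no such point, leave $x$ unassigned.

**Theorem 3** *If $X$ is $(k,b)$-clusterable, then with probability at least $2/3$ Algorithm 2 defines an $\epsilon$-good $(k,(1+\beta)b)$-clustering of $X$. The clustering is represented by at most $K=4k(4/\beta)^d$ labeled points.*

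**Proof:** The set $R_m\subseteq X$ is clusterable, so Step 2 succeeds, and $|R_m|\le K$ by Lemma 1. The reported clusters have diameter at most $t+b+t=(1+\beta)b$.

Call a set *deficient* if it fails to $t$-cover more than $\epsilon n$ points of $X$. A deficient $R_{i-1}$ grows at step $i$ with probability more than $\epsilon$. If $R_m$ is deficient, then so are all its subsets. Thus

$$K\ge\mathbb{E}|R_m|\ge\epsilon\sum_{i=1}^m\Pr[R_{i-1}\text{ is deficient}]\ge\epsilon m\cdot\Pr[R_m\text{ is deficient}],$$

and the last probability is less than $1/3$. ∎

The sample size stated for this task in [2, Section 4.3] is incomparable with ours. It has $(2/\beta)^d$ in place of $(4/\beta)^d$, but is cubic in $k$ and has further polynomial and logarithmic factors. The analysis there restricts attention to clusters with disjoint convex hulls. The authors later withdrew the claim that this restriction loses nothing [3], following an observation of Fleischmann et al. [7]. Theorem 3 does not need that claim, since any clustering of $R_m$ will do.
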